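# Flattening Stacked Recurrent Networks with a Single Change of Index

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked recurrent neural network (RNN) can be rewritten as a single-layer RNN with delayed output. Turek et al. proved this equivalence by expanding each hidden state through all the layers below it. In this work, we give a proof that consists of one substitution: when each block of the single-layer network is read on its own clock, its update equation is the definition of the stacked network. The argument covers all weights, activation functions and hidden states, and it applies unchanged to LSTMs. We also examine the theorem's hypothesis on the initial state. Contrary to a lemma in the original paper, it cannot always be met, but one extra unit for each layer after the first is enough to repair this.

## 1. Introduction

Recurrent networks are commonly made deeper by stacking layers, with each layer reading the states of the one below (Pascanu et al., 2014). Several works ask when a single layer can do the same job. For linear activations, Gallicchio et al. (2017) write a stack as one layer with block triangular weights, and Lizaire et al. (2026) compare the capacities of the two forms. For non-linear networks, He et al. (2017) obtain depth by pairing each input with a later output.

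Turek et al. (2020) made this exchange exact. They showed that a stack of $k$ layers is reproduced by a **delayed-recurrent neural network (d-RNN)** with block bidiagonal weights and delay $k-1$. Theirs is the only written proof of this statement that we know. It is an induction on time, whose base case and inductive step each unroll a state down to the input and then collapse the nested expression. For the Long Short-Term Memory (LSTM), the calculation is repeated over several pages.

Shifting the parts of a computation in time is a much older idea. It appears as the hyperplane method and loop skewing in compilers (Lamport, 1974; Wolfe, 1986), and as retiming in circuits (Leiserson & Saxe, 1983). Brookes (1993) justifies retimings through the fixed-point semantics of recursive equations. Appleyard et al. (2016) use the corresponding diagonal schedule to run stacked RNNs on GPUs.

In this paper we apply that idea directly to the equations of the d-RNN. The shift itself is not new, and our contribution is to show that it is the entire proof. No state is unrolled, no separate base case is computed, and no theory of circuits or fixed points is needed. We then show that the initialization lemma accompanying the original theorem is false as stated, and we prove a replacement.

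## 2. Background

Let $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^q$ be an input sequence. We extend it past time $T$ by arbitrary padding, so that all states below are defined at all times. A single-layer RNN starts from $\hat{\mathbf h}_0$ and computes, for $s\ge1$,

$$\hat{\mathbf h}_s=f\big(\hat{\mathbf W}_x\mathbf x_s+\hat{\mathbf W}_h\hat{\mathbf h}_{s-1}+\hat{\mathbf b}_h\big),\tag{1}$$

$$\hat{\mathbf y}_s=g\big(\hat{\mathbf W}_o\hat{\mathbf h}_s+\hat{\mathbf b}_o\big).\tag{2}$$

Here $f$ is any function applied element-wise, and $g$ is any function.

A stacked RNN with $k$ layers starts from $\mathbf h_0^{(1)},\dots,\mathbf h_0^{(k)}\in\mathbb R^n$. Regarding the input as layer zero, $\mathbf h_t^{(0)}=\mathbf x_t$, it computes, for $t\ge1$ and $1\le i\le k$,

$$\mathbf h_t^{(i)}=f\big(\mathbf W_x^{(i)}\mathbf h_t^{(i-1)}+\mathbf W_h^{(i)}\mathbf h_{t-1}^{(i)}+\mathbf b_h^{(i)}\big),\tag{3}$$

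$$\mathbf y_t=g\big(\mathbf W_o\mathbf h_t^{(k)}+\mathbf b_o\big).\tag{4}$$

Equation (3) gives each state in terms of two states with a smaller value of $t+i$. By induction on $t+i$, the inputs and initial states therefore determine exactly one array satisfying (3). This is just the statement that the stacked RNN is well defined. Its states up to time $T$ do not involve the padding.

## 3. Delayed-Recurrent Neural Network

A d-RNN with delay $d$ is a network (1)–(2) in which $\hat{\mathbf y}_{t+d}$ is taken as the answer to $\mathbf x_t$.

### 3.1. Stacked RNNs are d-RNNs

Turek et al. associate with the stack (3)–(4) the single-layer network with $kn$ units and parameters

$$\hat{\mathbf W}_h=\begin{bmatrix}\mathbf W_h^{(1)}&&&\\ \mathbf W_x^{(2)}&\mathbf W_h^{(2)}&&\\ &\ddots&\ddots&\\ &&\mathbf W_x^{(k)}&\mathbf W_h^{(k)}\end{bmatrix},\quad \hat{\mathbf W}_x=\begin{bmatrix}\mathbf W_x^{(1)}\\ \mathbf 0\\ \vdots\\ \mathbf 0\end{bmatrix},\quad \hat{\mathbf b}_h=\begin{bmatrix}\mathbf b_h^{(1)}\\ \mathbf b_h^{(2)}\\ \vdots\\ \mathbf b_h^{(k)}\end{bmatrix},\tag{5}$$

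$$\hat{\mathbf W}_o=\begin{bmatrix}\mathbf 0&\cdots&\mathbf 0&\mathbf W_o\end{bmatrix},\qquad \hat{\mathbf b}_o=\mathbf b_o,\tag{6}$$

where blank blocks are zero. We write $\hat{\mathbf h}_s^{\{i\}}\in\mathbb R^n$ for the $i$th block of $\hat{\mathbf h}_s$, and regard the next input as block zero, $\hat{\mathbf h}_s^{\{0\}}=\mathbf x_{s+1}$. For every $1\le i\le k$, block row $i$ of Equation (1) then reads

$$\hat{\mathbf h}_s^{\{i\}}=f\big(\mathbf W_x^{(i)}\hat{\mathbf h}_{s-1}^{\{i-1\}}+\mathbf W_h^{(i)}\hat{\mathbf h}_{s-1}^{\{i\}}+\mathbf b_h^{(i)}\big).\tag{7}$$

Equations (3) and (7) differ only in the time at which the layer below is read. The substitution $s=t+i-1$ removes that difference.

**Theorem 1** (Turek et al., 2020, Theorem 1). *Consider any stacked RNN (3)–(4) and any input sequence. Suppose that the d-RNN (5)–(6) is initialized so that*

$$\hat{\mathbf h}_{i-1}^{\{i\}}=\mathbf h_0^{(i)}\qquad\text{for } i=1,\dots,k.\tag{8}$$

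*Then, for all $t\ge1$ and $1\le i\le k$,*

$$\hat{\mathbf h}_{t+i-1}^{\{i\}}=\mathbf h_t^{(i)}\qquad\text{and}\qquad \hat{\mathbf y}_{t+k-1}=\mathbf y_t.$$

*Proof.* See Appendix A. The LSTM version is in Appendix C.

### 3.2. Initialization

Equation (8) is a hypothesis of the theorem, both here and in the original. Lemma 1 of Turek et al. asserts that some $\hat{\mathbf h}_0$ satisfies it whenever $f$ maps $\mathbb R$ onto an interval containing the entries of the initial states. The following example shows otherwise.

Take three layers of one unit each, with $f$ the ReLU, $g$ the identity, and all weights equal to $1$. Let $b_h^{(3)}=1$, and let all other biases, inputs and initial states be $0$. The first two layers stay at $0$, so $y_t=t$. In the d-RNN, every state after time $0$ is non-negative, whatever $\hat{\mathbf h}_0$ is. Equation (7) thus gives $\hat h_s^{\{3\}}\ge \hat h_{s-1}^{\{3\}}+1$ for $s\ge2$, and so $\hat h_s^{\{3\}}\ge s-1$. Hence $\hat h_2^{\{3\}}\ne0$, which violates (8). Moreover $\hat y_{t+2}\ge t+1>y_t$, so no initialization gives the correct outputs.

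The original argument runs the network backwards, and in this example it would have to invert the ReLU at a negative number. A similar obstruction is known for retimed circuits, where it can be removed by adding logic (Touati & Brayton, 1993). In the same spirit, we add a countdown that holds each block still until its turn.

**Lemma 1.** *Let $f$ be non-constant with range $D$, and let $\mathbf h_0^{(i)}\in D^n$ for all $i$. The network (5)–(6) can be enlarged by $k-1$ units with activation $f$, and initialized, so that on every input sequence its original blocks satisfy (8) and both conclusions of Theorem 1. The new weights, biases and initial state do not depend on the input.*

*Proof.* See Appendix B.

## 4. Conclusions

The equivalence between stacked and delayed networks follows from one change of index, under which the two networks have the same defining equations. The argument never looks inside the recurrent cell, so gates add no work. Meeting the initial condition is a separate matter. It can be impossible with $kn$ units and the weights (5)–(6), but under the assumptions of Lemma 1, $k-1$ more units always suffice.

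## A. Theorem 1 Proof

Put $\mathbf u_t^{(i)}=\hat{\mathbf h}_{t+i-1}^{\{i\}}$. Then $\mathbf u_t^{(0)}=\mathbf x_t$, hypothesis (8) says that $\mathbf u_0^{(i)}=\mathbf h_0^{(i)}$, and Equation (7) at $s=t+i-1$ says that

$$\mathbf u_t^{(i)}=f\big(\mathbf W_x^{(i)}\mathbf u_t^{(i-1)}+\mathbf W_h^{(i)}\mathbf u_{t-1}^{(i)}+\mathbf b_h^{(i)}\big)\qquad(t\ge1,\ 1\le i\le k).$$

These are the inputs, initial states and recurrence that define the stacked RNN, so $\mathbf u_t^{(i)}=\mathbf h_t^{(i)}$. By (6), $\hat{\mathbf y}_{t+k-1}=g(\mathbf W_o\mathbf u_t^{(k)}+\mathbf b_o)=\mathbf y_t$. ∎

## B. Lemma 1 Proof

The proof in Appendix A uses only (6), (8), and Equation (7) at times $s\ge i$. We may therefore change the update of block $i$ at times $s<i$ in order to obtain (8).

First, we build the countdown. Choose $\alpha,\beta$ with $f(\alpha)\ne f(\beta)$. Add scalar units $p^{(1)},\dots,p^{(k-1)}$ with zero output weights, and write

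$$e_s^{(0)}=0,\qquad e_s^{(j)}=\frac{p_s^{(j)}-f(\alpha)}{f(\beta)-f(\alpha)}\quad(1\le j\le k-1).$$

The new units evolve by

$$p_0^{(j)}=f(\beta),\qquad p_s^{(j)}=f\big(\alpha+(\beta-\alpha)\,e_{s-1}^{(j-1)}\big).$$

The argument of $f$ is affine in the previous state, so this update has the form (1). For $j\ge1$ we have $e_0^{(j)}=1$, and $e_s^{(j)}=e_{s-1}^{(j-1)}$ whenever the latter is $0$ or $1$. By induction on $s$, it follows that $e_s^{(j)}$ is $1$ for $s<j$ and $0$ for $s\ge j$.

Next, we hold the blocks still. For $2\le i\le k$, choose $\mathbf a_i\in\mathbb R^n$ with $f(\mathbf a_i)=\mathbf h_0^{(i)}$, and set

$$\mathbf v_i=\mathbf a_i-\mathbf W_x^{(i)}\mathbf h_0^{(i-1)}-\mathbf W_h^{(i)}\mathbf h_0^{(i)}-\mathbf b_h^{(i)}.$$

Add $e_{s-1}^{(i-1)}\mathbf v_i$ to the argument of $f$ in (7). This term is also affine in the previous state, so the network keeps the form (1). The term equals $\mathbf v_i$ for $s<i$ and vanishes for $s\ge i$, where (7) therefore still holds.

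Start every block at $\hat{\mathbf h}_0^{\{i\}}=\mathbf h_0^{(i)}$. We show by induction on $s$ that $\hat{\mathbf h}_s^{\{i\}}=\mathbf h_0^{(i)}$ whenever $0\le s<i\le k$. The case $s=0$ is the initialization. If $1\le s<i$, then blocks $i-1$ and $i$ both hold their initial values at time $s-1$. The argument of $f$ in block $i$ is then $\mathbf a_i$, and the new state is $\mathbf h_0^{(i)}$.

Taking $s=i-1$ gives (8), and Appendix A gives the two conclusions. ∎

## C. Extension to d-LSTMs

Layer $i$ of a stacked LSTM takes an input $\mathbf x$, a hidden state $\mathbf h$ and a cell state $\mathbf c$, and returns $F_i(\mathbf x,\mathbf h,\mathbf c)=(\mathbf h',\mathbf c')$, where

$$\mathbf z_a=\mathbf W_{xa}^{(i)}\mathbf x+\mathbf W_{ha}^{(i)}\mathbf h+\mathbf b_a^{(i)}\qquad(a\in\{\mathrm e,\mathrm f,\mathrm o,\mathrm c\}),$$

$$\mathbf c'=\sigma(\mathbf z_{\mathrm f})\odot\mathbf c+\sigma(\mathbf z_{\mathrm e})\odot\tanh(\mathbf z_{\mathrm c}),\qquad \mathbf h'=\sigma(\mathbf z_{\mathrm o})\odot\tanh(\mathbf c').$$

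Here $\sigma$ is the sigmoid and $\odot$ is the element-wise product. The stack is defined by $\mathbf h_t^{(0)}=\mathbf x_t$, its initial states, the output (4), and

$$\big(\mathbf h_t^{(i)},\mathbf c_t^{(i)}\big)=F_i\big(\mathbf h_t^{(i-1)},\mathbf h_{t-1}^{(i)},\mathbf c_{t-1}^{(i)}\big).\tag{9}$$

The associated d-LSTM is the single-layer LSTM with the pattern (5) for each of the four gates and the output parameters (6).

**Theorem 2** (Turek et al., 2020, Theorem 2). *Suppose that $\hat{\mathbf h}_{i-1}^{\{i\}}=\mathbf h_0^{(i)}$ and $\hat{\mathbf c}_{i-1}^{\{i\}}=\mathbf c_0^{(i)}$ for $i=1,\dots,k$. Then, for all $t\ge1$ and $1\le i\le k$,*

$$\hat{\mathbf h}_{t+i-1}^{\{i\}}=\mathbf h_t^{(i)},\qquad \hat{\mathbf c}_{t+i-1}^{\{i\}}=\mathbf c_t^{(i)},\qquad \hat{\mathbf y}_{t+k-1}=\mathbf y_t.$$

*Proof.* Each gate's affine map splits into block rows as in (7), and all remaining operations are element-wise. With $\hat{\mathbf h}_s^{\{0\}}=\mathbf x_{s+1}$ as before, block $i$ therefore obeys

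$$\big(\hat{\mathbf h}_s^{\{i\}},\hat{\mathbf c}_s^{\{i\}}\big)=F_i\big(\hat{\mathbf h}_{s-1}^{\{i-1\}},\hat{\mathbf h}_{s-1}^{\{i\}},\hat{\mathbf c}_{s-1}^{\{i\}}\big).$$

Setting $s=t+i-1$ shows that the shifted states $\hat{\mathbf h}_{t+i-1}^{\{i\}}$ and $\hat{\mathbf c}_{t+i-1}^{\{i\}}$ satisfy (9), with the inputs and initial states of the stack. They are therefore the states of the stack, and the outputs agree by (6). ∎
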